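# An objective general index for arbitrary copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional objective general index is a sum of transformed variates determined by a nonlinear integral equation. The equation is known to be solvable for Gaussian copulas and under a uniform copositivity bound. We give a necessary and sufficient condition on the copula for the equation to be solvable on open sets of full measure with a square-integrable index. Every copula with a density satisfies the condition. A fairness inequality then selects a unique index, which is the limit of quantification. The scores can be taken globally increasing if, for example, the support contains the lowest and highest corners of the unit cube, although they need not be integrable. For a bivariate copula $C$, a globally increasing weak solution exists and is unique up to constants if and only if $C(t,1-t)>0$ for all $0<t<1$. In this case we also bound the moments of the scores with a sharp exponent.

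Keywords: copositivity, copula, diagonal scaling, general index, quantification, Stein identity.

## 1 Introduction

Suppose that individuals are to be ranked by $p$ continuous variates, of which only the orders are meaningful. The population is then described by a random vector $U=(U_1,\dots,U_p)$ with uniform marginals on $(0,1)$. Its distribution function $C$ is a copula. We look for scores $y_i$ such that the index $G=\sum_i y_i(U_i)$ reflects every level of every variate.

For finitely many variates, Sei [6, Theorem 2] constructed a positively weighted sum that has positive covariance with each of them. This objective general index (OGI) rests on the diagonal scaling theorem of Marshall and Olkin [4]. Applying the same idea to all the step functions $h_t(u)=1_{\{u>t\}}-(1-t)$, he obtained the equation of the functional OGI:

$$E[h_t(U_i)G]=\frac1{y_i'(t)},\qquad G=\sum_{j=1}^p y_j(U_j),\qquad 0<t<1,\ 1\le i\le p. \tag{1}$$

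He solved it for Gaussian copulas [6, Theorem 5] and left general existence aside.

The strongest later result known to us is in [7], where a weak form of (1) is studied as a Stein-type identity. There, energy minimization yields square-integrable scores under the condition

$$\beta:=\inf\frac{E[(\sum_i g_i(U_i))^2]}{\sum_iE[g_i(U_i)^2]}>0. \tag{2}$$

The infimum is over centered, non-decreasing, square-integrable functions $g_i$, not all zero. Uniqueness is proved there under a regularity condition on the support. Scaling theorems for kernels with nonnegative values are classical [5, 2], but the kernel of (1) may change sign.

We replace (2) by an exact condition for the existence of the index. Instead of minimizing an energy, we show that the finite-dimensional OGIs converge in $L^2$, and we recover the scores from the limit. Table 1 lists the explicit consequences.

Table 1: Conditions on the copula and their consequences. Scores are identified up to additive constants.

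| Condition | Conclusion |
|---|---|
| $C$ has a density | The OGI exists, is unique, and solves (1) on open sets of full measure |
| The support contains $(0,\dots,0)$ and $(1,\dots,1)$ | The same, with globally increasing scores |
| The support is $[0,1]^p$ | The increasing scores of the OGI are also unique |
| $p=2$ and $C(t,1-t)>0$ a.e. | Necessary and sufficient for the OGI to exist |
| $p=2$ and $C(t,1-t)>0$ on $(0,1)$ | Necessary and sufficient for exactly one increasing weak solution |

Our scores need not be square integrable, and an example shows that this cannot be avoided. For $p=2$ we also improve on [7] within the square-integrable class. Condition (2) forces $C(t,1-t)\ge\beta t(1-t)$, whereas we need only $C(t,1-t)\ge c\{t(1-t)\}^\alpha$ for some $c>0$ and $\alpha<3/2$. The exponent $3/2$ is sharp. The examples also give negative answers to three questions raised in [7]: whether a Stein-type transformation is always unique, whether its marginal densities are always positive, and whether (2) is necessary.

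Section 2 introduces the conditions on indices and the notion of solution. Section 3 proves a scaling theorem for covariance kernels. The main theorems are in Section 4, and Section 5 treats the bivariate case. Section 6 contains examples, and Section 7 discusses what remains open.

## 2 Two conditions on functional indices

Let $H$ be the Hilbert space of centered square-integrable functions of $U$. Its elements are called *indices*. Write $E[Z;A]=E[Z1_A]$. For a centered integrable $Z$, put

$$q_i^Z(t)=E[h_t(U_i)Z]=E[Z;U_i>t].$$

This function is continuous on $[0,1]$ and vanishes at both ends. Inequalities between vectors are coordinate-wise, and monotone functions on $(0,1)$ are taken left-continuous.

If $Z\in H$ and $g$ is non-decreasing and square integrable, then

$$E[Zg(U_i)]=\int_{(0,1)}q_i^Z\,dg. \tag{3}$$

Indeed, $g(u)-g(1/2)=\int(1_{\{u>t\}}-1_{\{1/2>t\}})\,dg(t)$. The integrand has one sign for each $u$, so Fubini's theorem applies.

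**Definition 1.** Let $\mathcal K$ be the closed convex cone in $H$ generated by all the $h_t(U_i)$. An index $Z$ is *consistent* if $Z\in\mathcal K$. It is *covariance consistent* if $q_i^Z>0$ almost everywhere for each $i$.

These are functional versions of the two conditions in [6]. A consistent index is non-decreasing in $U$ on a set of probability one. By (3), a covariance consistent index is positively correlated with every strictly increasing square-integrable function of a single variate.

**Definition 2.** A *monotone solution* is a tuple of non-decreasing functions $y_i:(0,1)\to\mathbb R$ such that the sum $G=\sum_iy_i(U_i)$ is integrable and centered, and

$$q_i^G(t)\,dy_i(t)=dt\quad\text{as measures on }(0,1),\qquad 1\le i\le p. \tag{4}$$

It is *classical* if each $y_i$ is continuously differentiable. Solutions that differ by additive constants are identified.

Equation (4) implies that $y_i$ is strictly increasing, that $q_i^G>0$ almost everywhere, and that $dy_i\ge dt/q_i^G$. In particular,

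$$1/q_i^G\ \text{is locally integrable on }(0,1). \tag{5}$$

Equation (1) holds at every point of the open set $\{q_i^G>0\}$. The solution is classical exactly when every $q_i^G$ is positive on $(0,1)$.

The next lemma, proved in the Appendix, expresses (4) in terms of the scores.

**Lemma 1.** Let $Y_1,\dots,Y_p$ have continuous distribution functions $F_i$, and let $G=\sum_iY_i$ be integrable and centered. Put $U_i=F_i(Y_i)$. Then the quantile functions $y_i=F_i^{-1}$ form a monotone solution if and only if each $Y_i$ has the density

$$f_i(x)=E[G;Y_i>x]. \tag{6}$$

By Fubini's theorem, (6) is the identity $E[Gg(Y_i)]=E[g'(Y_i)]$ for test functions $g$. The Stein-type transformations of [7] are thus the monotone solutions with centered square-integrable scores.

## 3 Scaling of covariance kernels

In this section $H$ may be any real Hilbert space. Let $\Xi$ be a compact metric space, and let $\mu$ be a finite Borel measure on $\Xi$ with full support and total mass $m$. Let $\xi\mapsto X_\xi\in H$ be continuous, and let $\mathcal K$ be the closed convex cone generated by the $X_\xi$. Put

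$$q^Z(\xi)=\langle Z,X_\xi\rangle,\qquad \mathcal K^*=\{Z\in H\mid q^Z\ge0\},\qquad N=\{\xi\mid -X_\xi\in\mathcal K\}.$$

The points of the closed set $N$ are called *degenerate*.

**Lemma 2.** Every $Z\in\mathcal K^*$ satisfies $q^Z=0$ on $N$. There is $Z_0\in\mathcal K^*$ such that $q^{Z_0}>0$ on $\Xi\setminus N$.

*Proof.* An element of $\mathcal K^*$ has nonnegative inner product with all of $\mathcal K$, which gives the first claim. If $\xi\notin N$, separating $-X_\xi$ from $\mathcal K$ gives a unit vector $Z\in\mathcal K^*$ with $q^Z(\xi)>0$. Countably many of the open sets $\{q^Z>0\}$ cover $\Xi\setminus N$, say those of $Z_1,Z_2,\dots$. Take $Z_0=\sum_{k\ge1}2^{-k}Z_k$. □

We use the following theorem of Marshall and Olkin ([4, Theorem 1]; see [6, Theorem 3]). Let a positive semi-definite matrix $S$ be strictly copositive, that is, $\lambda'S\lambda>0$ for every nonzero $\lambda\ge0$. Then for each positive vector $b$ there is a unique positive vector $w$ with $w_k(Sw)_k=b_k$ for all $k$.

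A *discretization* is a sequence of finitely supported measures $\mu_n$, converging weakly to $\mu$, such that the Gram matrix of $\{X_\xi\}_{\xi\in\operatorname{supp}\mu_n}$ is strictly copositive for each $n$. The theorem just quoted gives positive measures $\nu_n$, with the same supports, such that

$$G_n=\int X_\xi\,\nu_n(d\xi),\qquad q^{G_n}\nu_n=\mu_n. \tag{7}$$

Hence $\|G_n\|^2=\mu_n(\Xi)$, and $\langle Z,G_n\rangle=\int(q^Z/q^{G_n})\,d\mu_n$ for all $Z$. In the limit, we retain the second identity as an inequality.

**Definition 3.** A vector $G\in H$ is *objective* if $q^G>0$ $\mu$-almost everywhere, $\|G\|^2=m$, and

$$\int\frac{q^Z}{q^G}\,d\mu\le\langle Z,G\rangle\qquad\text{for all }Z\in\mathcal K^*. \tag{8}$$

If $Z\in\mathcal K^*$ has the same norm as $G$, then (8) gives $\int(q^Z-q^G)/q^G\,d\mu\le0$. So replacing $G$ by $Z$ gives no average relative gain in covariance. This is proportional fairness in the sense of Kelly [3]. It is also the numéraire property of mathematical finance, for which Kardaras [1, Theorem 1.1] gives a general existence and uniqueness theorem. The uniqueness argument below is the usual one for numéraires. For existence we argue directly, because we need the convergence of (7).

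**Theorem 1.** The following conditions are equivalent.

(i) $\mu(N)=0$.

(ii) Some $Z\in H$ satisfies $q^Z>0$ $\mu$-almost everywhere.

(iii) An objective vector exists.

Under these conditions, the objective vector $G$ is unique and belongs to $\mathcal K$. Discretizations exist, and $\|G_n-G\|\to0$ for each of them.

*Proof.* Clearly (iii) implies (ii). A vector as in (ii) belongs to $\mathcal K^*$, since $q^Z$ is continuous and $\mu$ has full support. So (ii) implies (i) by Lemma 2.

If $G$ and $\tilde G$ are objective, both belong to $\mathcal K^*$, and

$$2\langle G,\tilde G\rangle\ge\int\Big(\frac{q^G}{q^{\tilde G}}+\frac{q^{\tilde G}}{q^G}\Big)d\mu\ge2m=\|G\|^2+\|\tilde G\|^2.$$

Thus $G=\tilde G$.

Assume (i). Partition $\Xi$ into finitely many Borel sets of diameter less than $1/n$. Move the mass of each set of positive measure to one of its points outside $N$, and call the result $\mu_n$. A nontrivial nonnegative combination of the selected $X_\xi$ has positive inner product with $Z_0$, so it is nonzero. Hence $(\mu_n)$ is a discretization.

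Now take any discretization. Since $\|G_n\|^2\to m$, each subsequence has a further subsequence converging weakly to some $G\in\mathcal K$ with $\|G\|^2\le m$. The functions $q^{G_n}$ are equicontinuous, so along this subsequence they converge uniformly to $q^G$. They are positive on $\operatorname{supp}\mu_n$, and every nonempty open set meets this support for large $n$. Therefore $G\in\mathcal K^*$.

Let $Z\in\mathcal K^*$ and $\epsilon>0$. For large $n$ in the subsequence,

$$\langle Z,G_n\rangle=\int\frac{q^Z}{q^{G_n}}\,d\mu_n\ge\int\frac{q^Z}{q^G+\epsilon}\,d\mu_n.$$

The last integrand is continuous, so

$$\langle Z,G\rangle\ge\int\frac{q^Z}{q^G+\epsilon}\,d\mu.$$

Let $\epsilon\downarrow0$. The choice $Z=Z_0$ shows that $q^G>0$ almost everywhere, and (8) follows by monotone convergence. The choice $Z=G$ in (8) gives $\|G\|^2\ge m$. Thus $G$ is objective. The norms converge to $\|G\|$, so the subsequence converges strongly. By uniqueness, the whole sequence converges. □

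## 4 The functional OGI

Return to the space $H$ of Section 2. Take $\Xi=[0,1]\times\{1,\dots,p\}$ and $X_{(t,i)}=h_t(U_i)$, and let $\mu$ be Lebesgue measure on each copy of $[0,1]$. Then $m=p$. The degenerate levels of the $i$-th variate form the set

$$N_i=\{t\in(0,1)\mid -h_t(U_i)\in\mathcal K\}.$$

**Definition 4.** The *OGI of $C$* is the objective vector of this family.

Theorem 3 below shows that this agrees with the indices constructed in [6, Theorem 5] and [7].

The simultaneous OGI quantification of [6, Section 7.2], with cut points $k/(n+1)$ for $1\le k\le n$, is a discretization provided it is defined for all large $n$. For any discretization, let $\mu_{n,i}$ and $\nu_{n,i}$ be the restrictions of $\mu_n$ and $\nu_n$ to the $i$-th interval. Put $y_{n,i}(u)=\int h_t(u)\,\nu_{n,i}(dt)$. Then $G_n=\sum_iy_{n,i}(U_i)$ and

$$y_{n,i}(v)-y_{n,i}(u)=\int_{[u,v)}\frac{d\mu_{n,i}}{q_i^{G_n}},\qquad u<v. \tag{9}$$

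### 4.1 Existence and uniqueness

**Theorem 2.** For any copula, the following conditions are equivalent.

(i) Each $N_i$ has Lebesgue measure zero.

(ii) A covariance consistent index exists.

(iii) The OGI exists.

(iv) There are open sets $O_i\subset(0,1)$ of full measure and functions $y_i\in C^1(O_i)$ with $y_i'>0$ such that $\sum_iy_i(U_i)\in H$ and (1) holds for all $i$ and all $t\in O_i$.

Under these conditions, the OGI is unique, consistent and covariance consistent. It is the $L^2$ limit of $G_n$ for every discretization, and it is strictly increasing in $U$ on a set of probability one. The functions in (iv) can be chosen so that their sum is the OGI.

*Proof.* Clearly (iv) implies (ii). By Theorem 1, it remains to show that the OGI $G$ is strictly increasing and has the form in (iv). Choose a discretization and pass to a subsequence such that $G_n\to G$ almost surely.

Since $q_i^{G_n}\le\|G_n\|/2$, (9) gives $G(v)-G(u)\ge2p^{-1/2}\sum_i(v_i-u_i)$ whenever $u\le v$ lie in the set of convergence. This proves strict monotonicity.

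Put $O_i=\{q_i^G>0\}$. In each component $J$ of $O_i$, choose a point $t_{i,J}$. The functions $q_i^{G_n}$ converge uniformly to $q_i^G$, so (9) gives

$$y_{n,i}(u)-y_{n,i}(t_{i,J})\to r_i(u):=\int_{t_{i,J}}^u\frac{dt}{q_i^G(t)},\qquad u\in J.$$

It remains to choose one constant on each component. Consider the real vector space with algebraic basis $\{e_{i,J}\}$, and define linear functionals on it by $L_n(e_{i,J})=y_{n,i}(t_{i,J})$. For a product of components $Q=J_1\times\dots\times J_p$ with $P(U\in Q)>0$, put $e_Q=\sum_ie_{i,J_i}$. Almost surely on $\{U\in Q\}$,

$$L_n(e_Q)\to G-\sum_ir_i(U_i).$$

The left side is not random. Hence $L_n$ converges pointwise to a linear functional on the span of the $e_Q$. Extend the limit to a linear functional $L$ on the whole space, and put $y_i=r_i+L(e_{i,J})$ on $J$. The countably many sets $Q$ carry all the probability, so $G=\sum_iy_i(U_i)$ almost surely. Finally, $y_i'=1/q_i^G$ on $O_i$. □

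The scores in (iv) increase on each component of $O_i$, but they may diverge at its ends (Example 2). The next theorem gives globally increasing scores.

**Theorem 3.**

(a) If every $N_i$ is empty, there is a monotone solution whose sum is the OGI.

(b) For any copula, the sum of a monotone solution with square-integrable scores is the OGI.

(c) If the support of $U$ is $[0,1]^p$, a monotone solution is determined by its sum.

*Proof.* (a) Take a discretization with $G_n\to G$ almost surely. The quantities

$$\sum_i\int q_i^{Z_0}\,d\nu_{n,i}=E[Z_0G_n]$$

are bounded, and each $q_i^{Z_0}$ is continuous and positive on $(0,1)$. Hence the $\nu_{n,i}$ are uniformly bounded on compact subsets of $(0,1)$. Along a subsequence they converge vaguely to locally finite measures $\nu_i$.

Choose $t_0$ that is not an atom of any $\nu_i$. Define $y_i$ by $dy_i=\nu_i$ and $y_i(t_0)=0$. Then $y_{n,i}(u)-y_{n,i}(t_0)\to y_i(u)$ outside a countable set. Thus $G-\sum_iy_i(U_i)$ is an almost sure limit of constants, and so is constant. Add this constant to $y_1$. Testing $q_i^{G_n}\nu_{n,i}=\mu_{n,i}$ against continuous functions with compact support in $(0,1)$ and passing to the limit gives (4).

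(b) Let $G$ be the sum. By (3), $E[ZG]=\sum_i\int q_i^Z\,dy_i$ for $Z\in H$. The choice $Z=G$ gives $E[G^2]=p$. For $Z\in\mathcal K^*$, the inequality $dy_i\ge dt/q_i^G$ gives (8).

(c) Let $g_i$ be the differences of two monotone solutions with the same sum. Then $\sum_ig_i(u_i)=0$ on a dense set, and hence whenever each $u_i$ is a continuity point of $g_i$. So each $g_i$ is constant outside a countable set, and therefore everywhere by left-continuity. □

Parts (b) and (c) recover the uniqueness theorem of [7].

### 4.2 Explicit conditions

Let $U'$ be an independent copy of $U$. For $s\le t$, put

$$\kappa_i(s,t)=P(U'\le U,\ U_i'\le s,\ U_i>t).$$

**Lemma 3.** If $\kappa_i(t,t)>0$, then $t\notin N_i$.

*Proof.* Put $Z=P(U'\le U\mid U)-P(U'\ge U\mid U)$. Exchanging $U$ and $U'$ shows that $E[Z]=0$ and

$$q_j^Z(t)=P(U'\le U,\ U_j>t)-P(U'\le U,\ U_j'>t)=\kappa_j(t,t)$$

for every $j$. So $Z\in\mathcal K^*$, and Lemma 2 applies. □

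**Corollary 1.**

(a) If $C$ has a density, the conditions of Theorem 2 hold.

(b) If the support of $U$ contains $(0,\dots,0)$ and $(1,\dots,1)$, every $N_i$ is empty.

(c) If (2) holds, every $N_i$ is empty, and the scores constructed in Theorem 3(a) are square integrable.

*Proof.* (a) Let $S$ be the set where the density is positive. Almost surely, $U$ is a Lebesgue density point of $S$. At such a point $u$, both orthants $\{v<u\}$ and $\{v>u\}$ meet $S$ in positive measure. Hence

$$\kappa_i(u_i,u_i)\ge P(U<u)P(U>u)>0.$$

Since $U_i$ is uniform, $\kappa_i(t,t)>0$ for almost every $t$.

(b) The same inequality holds at $u=(t,\dots,t)$ for every $t\in(0,1)$.

(c) Let the $g_j$ be centered non-decreasing step functions. Since $E[g_i(U_i)h_t(U_i)]\ge0$, condition (2) gives $\|h_t(U_i)+\sum_jg_j(U_j)\|^2\ge\beta t(1-t)$. So $t\notin N_i$. Also,

$$\int_0^1\!\!\int_0^1\{y_{n,i}(u)-y_{n,i}(v)\}^2du\,dv\le2\|G_n\|^2/\beta.$$

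Fatou's lemma shows that $y_i$ is square integrable. □

Part (c) recovers the existence theorem of [7]. We next give conditions under which (1) holds at every point.

**Lemma 4.** Let $y$ be a monotone solution with sum $G$.

(a) If $G$ is the OGI, then $\{y_i(t)-y_i(s)\}^2\kappa_i(s,t)\le p$ for $s\le t$.

(b) Suppose the scores are integrable. Suppose also that for $i\ne j$ the pair $(U_i,U_j)$ has a density that is bounded on $J\times(0,1)$ for every compact $J\subset(0,1)$. Then $y$ is classical.

(c) If $L=E[e^{\epsilon|G|}]<\infty$ for some $\epsilon>0$, then $y$ is classical.

*Proof.* (a) On the event defining $\kappa_i(s,t)$, we have $G(U)-G(U')\ge y_i(t)-y_i(s)$. By symmetry, $E[\{G(U)-G(U')\}_+^2]=p$.

(b) The function $E[G\mid U_i=u]$ is locally bounded, so $q_i^G$ is locally Lipschitz. A zero of $q_i^G$ in $(0,1)$ would contradict (5).

(c) Jensen's inequality gives $E[|G|;A]\le\epsilon^{-1}s\log(L/s)$ for an event $A$ of probability $s$. If $q_i^G(t_0)=0$ for some $t_0\in(0,1)$, this bounds $q_i^G(t_0+s)$ and again contradicts (5). □

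## 5 The bivariate case

Let $p=2$, and put $V=1-U_2$ and $d(t)=C(t,1-t)$. Both $\{U_1\le t<V\}$ and $\{V\le t<U_1\}$ have probability $d(t)$. Moreover, almost surely,

$$h_t(U_1)+h_{1-t}(U_2)=1_{\{U_1>t\}}-1_{\{V>t\}}. \tag{10}$$

If $d(t)=0$, the right side vanishes, so $t\in N_1$ and $1-t\in N_2$. On the other hand, $\kappa_1(t,t)$ and $\kappa_2(1-t,1-t)$ are at least $d(t)^2$. By Lemma 3,

$$N_1=1-N_2=\{t\in(0,1)\mid d(t)=0\}. \tag{11}$$

For a monotone solution, write $A=y_1(U_1)$ and $B=-y_2(U_2)$, so that $G=A-B$. By Lemma 1, $A$ and $B$ have the continuous densities

$$f_A(x)=E[G;A>x],\qquad f_B(x)=-E[G;B>x]. \tag{12}$$

Let $\Delta_x$ be the event that exactly one of $A$ and $B$ exceeds $x$. Adding the two formulas gives

$$f_A(x)+f_B(x)=E[|G|;\Delta_x]. \tag{13}$$

### 5.1 The number of solutions

The following theorem places no moment condition on the individual scores, and it does not assume (8).

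**Theorem 4.** Let $p=2$.

(a) The OGI exists if and only if $d>0$ almost everywhere. The sum of any monotone solution is the OGI.

(b) There is exactly one monotone solution if and only if $d>0$ on $(0,1)$. If $d$ has exactly one zero in $(0,1)$, there are either none or infinitely many. If it has at least two, there are none.

*Proof.* (a) The first claim follows from (11) and Theorem 2. Take a monotone solution. Integrating (13) over $x$ gives $E[G^2]=2$. We have $G=\int(1_{\{A>x\}}-1_{\{B>x\}})\,dx$, and the integral of the absolute value of the integrand is $|G|$. For $Z\in\mathcal K^*$, Fubini's theorem and the change of variables in the Appendix give

$$E[ZG]=\int\big(E[Z;A>x]+E[Z;B<x]\big)dx=\sum_{i=1}^2\int q_i^Z\,dy_i\ge\sum_{i=1}^2\int\frac{q_i^Z}{q_i^G}\,dt.$$

So $G$ is the OGI.

(b) Suppose first that $d(t)=0$ for some $t\in(0,1)$, and that $y$ is a monotone solution. By (10), the nonnegative numbers $q_1^G(t)$ and $q_2^G(1-t)$ have sum zero, so both vanish. Hence $(y_1+\lambda h_t,\ y_2+\lambda h_{1-t})$ is a monotone solution for every $\lambda\ge0$.

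If also $d(s)=0$ for some $0<s<t$, then $\{s<U_1\le t\}=\{s<V\le t\}$ almost surely. The sum $G$ is bounded on this event, so $q_1^G$ is Lipschitz on $[s,t]$. Since it vanishes at $t$, this contradicts (5).

Now suppose that $d>0$ on $(0,1)$. Existence follows from (11) and Theorem 3(a). Let $(A,B)$ and $(\tilde A,\tilde B)$ come from two monotone solutions. By (a),

$$T:=\tilde A-A=\tilde B-B.$$

Assume that $T$ is not constant.

The two solutions have the same functions $q_i^G$, so $\tilde y_i-y_i$ is locally constant on $\{q_i^G>0\}$. Hence $T=\tau_1(A)=\tau_2(B)$ almost surely, where $\tau_1$ and $\tau_2$ are locally constant functions on $\{f_A>0\}$ and $\{f_B>0\}$, respectively. In particular, $T$ is discrete. For each value $c$ of positive probability, put $I_c=\tau_1^{-1}(c)$ and $J_c=\tau_2^{-1}(c)$. These are nonempty open sets, each a union of components. Almost surely,

$$\{T=c\}=\{A\in I_c\}=\{B\in J_c\}.$$

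The density $f_A$ tends to zero at both ends of any component $I$ of $\{f_A>0\}$, including infinite ends. So (12) gives $E[G;A>x,\ A\in I]=f_A(x)1_I(x)$. The corresponding formula holds for $B$. Summing over components, we obtain

$$f_A(x)1_{I_c}(x)+f_B(x)1_{J_c}(x)=E[|G|;\Delta_x\cap\{T=c\}]. \tag{14}$$

We claim that $I_c\cup J_c=\mathbb R$. Suppose $x_0$ lies outside this union. By (14), $A$ and $B$ are almost surely on the same side of $x_0$ when $T=c$. Both (12) and the positivity of $d$ are preserved under $(A,B)\mapsto(-A,-B)$ and under $(A,B)\mapsto(B,A)$. By the first symmetry, we may assume that $\Omega_0=\{T=c,\ A>x_0\}$ has positive probability. Put $I=I_c\cap(x_0,\infty)$ and $J=J_c\cap(x_0,\infty)$. These are again unions of components, and almost surely

$$\Omega_0=\{A\in I\}=\{B\in J\}.$$

If a component $(a,b)$ of $I$ had $b<\infty$, then $G\le b-x_0$ on $\{a<A<b\}$, and

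$$f_A(x)=E[G;x<A<b]\le(b-x_0)\int_x^bf_A(z)\,dz,\qquad a<x<b.$$

Gronwall's inequality would give $f_A=0$ on $(a,b)$, which is false. So $I$ is a right half-line. By the second symmetry, so is $J$. Thus $\Omega_0=\{U_1>t\}=\{V>t\}$ almost surely, where $t=1-P(\Omega_0)$. Since $T$ is not constant, $0<t<1$. This gives $d(t)=0$, a contradiction, and the claim follows.

Take two distinct values $c$ and $c'$ of $T$. The set $I_c\cap J_c$ is disjoint from $I_{c'}\cup J_{c'}=\mathbb R$, so it is empty. Then $I_c$ and $J_c$ partition $\mathbb R$ into two nonempty open sets, which is impossible. Hence $T$ is constant. □

### 5.2 Moments of the scores

**Theorem 5.** Let $p=2$ and $d>0$ on $(0,1)$. Put $D(t)=\big|\int_{1/2}^tds/d(s)\big|$. The constants in the monotone solution can be chosen so that, for every non-decreasing $\varphi\ge0$,

$$\frac12\sum_{i=1}^2E\big[\varphi(|y_i(U_i)|)\big]\le\int_0^1\varphi\big(1+4D(t)\big)\,dt.$$

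*Proof.* Let $M$ be the average of the distribution functions of $A$ and $B$. Shift both variables by one constant so that $M(0)=1/2$.

Fix $x$, and put $s=P(A\le x)$ and $t=P(B\le x)$. Up to a null set, $\Delta_x$ is the symmetric difference of $\{U_1>s\}$ and $\{V>t\}$. Moving both thresholds to $(s+t)/2$ gives

$$2d(M(x))\le P(\Delta_x)+|s-t|\le2P(\Delta_x). \tag{15}$$

Let $I=[a,a+1]$ and $\delta=M(a+1)-M(a)$. Then $P(A\in I)+P(B\in I)=2\delta$. Let $\Gamma$ be the event that $A$ and $B$ lie on opposite sides of $I$. Integrating (13) over $I$ gives $P(\Gamma)\le2\delta$. For $x\in I$,

$$\Delta_x\subset\{A\in I\}\cup\{B\in I\}\cup\Gamma.$$

So (15) gives $d(M(x))\le4\delta$ throughout $I$. If $M(a)>0$ and $M(a+1)<1$, it follows that $\delta>0$ and

$$\int_{M(a)}^{M(a+1)}\frac{ds}{d(s)}\ge\frac14.$$

Summing over unit intervals between $0$ and $x$ gives $|x|\le1+4D(M(x))$ whenever $0<M(x)<1$. Apply $\varphi$ and integrate with respect to $dM(x)$. □

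**Corollary 2.** Let $p=2$ and $d(t)\ge c\{t(1-t)\}^\alpha$, where $c>0$ and $\alpha\ge1$. The scores have finite $r$-th moments for every $r>0$ with $\alpha<1+1/r$. If $\alpha=1$, they have a finite exponential moment and the solution is classical. This last case applies to every bivariate copula satisfying (2).

*Proof.* For $\alpha>1$, $D(t)$ is at most a constant times $\{t(1-t)\}^{1-\alpha}$. For $\alpha=1$, it is at most $c^{-1}|\log\{t/(1-t)\}|$. Apply Theorem 5 and Lemma 4(c). Substituting (10) into (2) gives $d(t)\ge\beta t(1-t)$. □

## 6 Examples

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Example 1 (Gaussian and Student copulas).** The Gaussian solution of [6, Theorem 5] has square-integrable scores. By Theorems 2 and 3(b), its sum is the OGI and is the limit of quantification.

Let $T$ be a multivariate Student vector with $k>0$ degrees of freedom and positive definite correlation parameter $(\rho_{ij})$. Given $T_i=x$, the other coordinates are distributed as $\rho_{ji}x+(k+x^2)^{1/2}S_j$, where $S$ is a nondegenerate Student vector not depending on $x$. So the conditional probabilities that they are all negative, or all positive, are bounded below uniformly in $x$. For the copula of $T$, there is therefore $c>0$ with

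$$\kappa_i(t,1/2)\ge ct,\qquad\kappa_i(1/2,1-t)\ge ct,\qquad 0<t\le1/2.$$

By Corollary 1(b), Theorem 3(a) and Lemma 4(a), the OGI has increasing integrable scores. The conditional density of $T_i$ given $T_j$ is uniformly bounded. Dividing it by the marginal density of $T_i$ verifies the assumption of Lemma 4(b). Thus (1) has a classical solution for every such copula.

**Example 2 (an OGI without increasing scores).** Let $C$ have density $2$ on $(0,\frac12)\times(\frac12,1)$ and on $(\frac12,1)\times(0,\frac12)$. The only zero of $d$ in $(0,1)$ is $1/2$. Put $y(t)=\Phi^{-1}(2t\bmod1)$ and $G=y(U_1)+y(U_2)$. Then $E[G^2]=2$, and

$$q_i^G(t)=\tfrac12\phi(y(t))=1/y'(t),\qquad t\ne1/2.$$

Every $Z\in\mathcal K^*$ has $q_i^Z(1/2)=0$. So the proof of (3) applies on each half of the interval and gives equality in (8). Hence $G$ is the OGI. It violates (5), so by Theorem 4(a) there is no monotone solution.

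**Example 3 (sharpness of the moment condition).** Let $W\sim\mathrm N(0,I_p)$, and let $R$ be independent of $W$ with $\sum_iR_i=0$. Put $Y=W+R$. Perturbations of a Gaussian vector that preserve its sum also appear in [7]. Here $G=\sum_iW_i$, and

$$E[G;Y_i>x]=E[\phi(x-R_i)]$$

is the positive continuous density of $Y_i$. By Lemma 1, the quantile functions of $Y$ form a classical solution for its copula. This copula has a positive density.

Take $p=2$ and $R=(S,-S)$, where $S$ has density proportional to $(1+|s|)^{-r-1}$ with $r>0$. At $t=P(Y_1\le x)$,

$$d(t)=E[\Phi(x-S)\Phi(S-x)].$$

The ratio $(1+|x-z|)/(1+|x|)$ lies between $(1+|z|)^{-1}$ and $1+|z|$. So both $d(t)$ and the density of $Y_1$ at $x$ are bounded above and below by positive multiples of $(1+|x|)^{-r-1}$. Consequently,

$$d(t)\asymp\{t(1-t)\}^{1+1/r},\qquad E[|Y_i|^r]=\infty.$$

The monotone solution is unique by Theorem 4, so the exponent in Corollary 2 is sharp.

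For $r=2$, this is a copula with positive density for which no monotone solution has square-integrable scores. For $r=1$, none has integrable scores. For $r>2$, the scores are square integrable but $d(t)/t\to0$ as $t\to0$, so $\beta=0$. Thus (2) is not necessary even in the setting of [7].

**Example 4 (non-uniqueness with square-integrable scores).** Map the measure $x^4dx$ on $(0,1)$ to the plane by $x\mapsto(x,5/x)$, and add its reflection in the diagonal. Both marginals have the density

$$\rho(a)=a^41_{(0,1)}(a)+5a^{-2}(5/a)^41_{(5,\infty)}(a).$$

For $a>0$, put $z=\min(a,1,5/a)$ and

$$f(a)=\int_0^z\Big(\frac5x-x\Big)x^4dx=\frac54z^4-\frac16z^6.$$

Then $f\ge z^4\ge\rho$, and $f(a)=O(a^{-4})$ at infinity. Add mass $\{f(a)-\rho(a)\}\,da$ at the diagonal points $(a,a)$, and normalize. The resulting vector $(A,B)$ is exchangeable, positive and square integrable, with marginal density $f/\int f$. By construction, $E[A-B;A>a]=f(a)/\int f$. So (12) holds.

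Let $\varepsilon$ be an independent symmetric sign, and put

$$Y^\theta=\varepsilon\,(A+\theta,\,-B-\theta),\qquad\theta\ge0.$$

Equation (6) is preserved by shifts with zero sum, by a simultaneous sign change, and by mixtures. So each $Y^\theta$ is centered, is square integrable, and satisfies (6). All these vectors have the same copula, because $Y_i^\theta=Y_i^0+\theta\operatorname{sign}(Y_i^0)$. Their marginal densities vanish on $[-\theta,\theta]$.

Thus a Stein-type transformation need not be unique, and its marginal densities need not be positive. Together with Example 2, this shows that both alternatives in Theorem 4(b) occur when $d$ has one zero.

**Example 5 (the equation alone does not determine the index).** Let $p=3$ and $1\le r<2$. Put $a_n=(-2)^n$, and let $\gamma_n$ be uniform on the three permutations of $(a_n,a_n,a_{n+1})$. Choose $1/4<b<2^{-r}$, and put $\pi_n=(1-b)b^n$. In Example 3, let $R$ have the law $\sum_{n\ge0}\pi_n\gamma_n$. We obtain a classical solution with $E[|Y_i|^r]<\infty$. We show that its sum is not the OGI.

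Each marginal of $\gamma_n$ is $\frac23\delta_{a_n}+\frac13\delta_{a_{n+1}}$. By telescoping, the finite signed measure

$$\sigma=\Big\{\sum_{n\ge0}\big(-\tfrac12\big)^n\gamma_n-\tfrac23\delta_{(1,1,1)}\Big\}*\mathrm N(0,I_3)$$

has zero one-dimensional marginals. Let $Z$ be its density with respect to the law of $Y$, evaluated at $Y$.

The series contributes $E[g(R)\mid Y]$ to $Z$, where $g=(-1/2)^n/\pi_n$ on the support of $\gamma_n$. This is square integrable because $\sum_n4^{-n}/\pi_n<\infty$. The remaining term is also square integrable, because the density of $Y$ is at least a constant times that of $\mathrm N((1,1,-2),I_3)$. Thus $Z\in H$.

Since the marginals of $\sigma$ vanish, $Z$ is orthogonal to $\mathcal K$. However, $E[Z\sum_iY_i]=-2$. So $\sum_iY_i\notin\mathcal K$. Corollary 1(b) and Theorem 3(a) give a second monotone solution, whose sum is the OGI. Hence a selection rule such as (8) is needed in dimension three. The exponent $2$ in Theorem 3(b) cannot be lowered, even for copulas with positive density.

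## 7 Discussion

### 7.1 Increasing scores in higher dimensions

Theorem 2 characterizes the existence of the index in every dimension. The condition in Theorem 3(a) for globally increasing scores is sufficient, but Example 4 shows that it is not necessary. For $p\ge3$, we do not have an exact count of monotone solutions like that in Theorem 4.

### 7.2 Regularity

A monotone solution can have a singular part only on the closed null sets $\{q_i^G=0\}$. Lemma 4 and Corollary 2 exclude such a part under explicit conditions. We have not characterized the copulas whose OGI has classical scores.

## A Appendix: proof of Lemma 1

Drop the subscript $i$ and write $q=q_i^G$. We have $Y=y(U)$ almost surely and $E[G;Y>x]=q(F(x))$. For $0<s<t<1$,

$$\{x\mid s\le F(x)<t\}=[y(s),y(t)).$$

So $F$ maps Lebesgue measure on $\{0<F<1\}$ to $dy$. Since $q(0)=q(1)=0$, it maps $q(F(x))\,dx$ to $q\,dy$. It also maps $dF$ to $dt$. Therefore (6) implies (4).

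Conversely, assume (4). Then $q\ge0$, and the image of $q(F(x))\,dx$ under $F$ is Lebesgue measure on $(0,1)$. This image has no atoms, so every level set of $F$ is null for $q(F(x))\,dx$. Hence

$$\int_{-\infty}^aq(F(x))\,dx=\int_{\{F\le F(a)\}}q(F(x))\,dx=F(a),$$

which is (6). □

## References

[1] C. Kardaras. Numéraire-invariant preferences in financial modeling. *Ann. Appl. Probab.*, 20(5):1697–1728, 2010.

[2] S. Karlin and L. Nirenberg. On a theorem of P. Nowosad. *J. Math. Anal. Appl.*, 17:61–67, 1967.

[3] F. Kelly. Charging and rate control for elastic traffic. *European Trans. Telecommun.*, 8:33–37, 1997.

[4] A. W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numer. Math.*, 12:83–90, 1968.

[5] P. Nowosad. On the integral equation $Kf=1/f$ arising in a problem in communication. *J. Math. Anal. Appl.*, 14:484–492, 1966.

[6] T. Sei. An objective general index for multivariate ordered data. Technical Report METR 2015-22, University of Tokyo, 2015. Also *J. Multivariate Anal.*, 147:247–264, 2016. Numbering refers to the report.

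[7] T. Sei. Coordinate-wise transformation of probability distributions to achieve a Stein-type identity. *Information Geometry*, 5:325–354, 2022. Earlier version: METR 2017-04.
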